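\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\epsilon}
\newcommand{\bb}{\bm\beta}
\newcommand{\bpriv}{\hat{\bm\beta}^{\mathrm{priv}}}

\title{Differentially Private Linear Regression without a Trusted Linker:\\
Minimax Rates up to Logarithmic Factors}
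\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates and responses are often held by two organizations whose files share only error-prone identifiers. Private analysis of such data usually starts from a linkage computed by a trusted party or by cryptographic means. We determine how accurately a regression can be fitted when neither is available, so that the whole conversation between the two holders must be differentially private. The setting is Gaussian linear regression with $d$ isotropic covariates, bounded parameters and $n$ individuals. The identifiers have an arbitrary known law on a finite set and are independent of the regression variables. For $n^{-1/2}\le\eps\le1$ and $0<\delta\le n^{-3}$, the minimax squared error over protocols with any number of rounds is $\min\{1,d/\cI(n\eps^2)\}$, up to factors polylogarithmic in $n$ and $1/\delta$ and the square of a within-block spectral gap. The function $\cI$ is given by two semidefinite programs. For uniform identifiers with additive noise, it is of the order of the sum of the $n\eps^2$ largest squared canonical correlations. Two messages attain the rate, and no pair of records is ever linked. As a consequence, a constant rate of bit errors in identifiers of logarithmic length costs a power of $n$. For other identifiers a trusted curator has error $O(1/n)$, while every private protocol has error $\Omega(1/\log n)$.
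\end{abstract}

\section*{Media Summary}
Two agencies each record one variable about the same people, and they want to know how the variables are related. Names and dates in their files contain errors, and nobody is allowed to see both files. For a standard regression model with a known pattern of errors, we give a formula for how much the agencies can learn by exchanging privacy-protected messages. One message in each direction is nearly as good as any longer conversation. The formula also shows when a trusted intermediary or cryptography is needed, which can happen even if the files would be easy to link.

\section{Introduction}\label{sec:intro}

Many questions in public health and official statistics involve variables that were collected by different organizations. Without a common key, the files are joined by record linkage, which compares quasi-identifiers such as names and birth dates \citep{FS69}. The comparison makes mistakes, and a regression on the joined file must correct for them \citep{LL05}. The comparison is also a privacy risk, since it requires access to the most identifying fields of both files.

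\citet{LPK24} initiated the study of differential privacy (DP) for regression after record linkage. In their pipeline an external party links the files and supplies matching probabilities, and a curator then releases a private estimate. They set aside the protection of each data holder from the other. Their discussion asks for one tool that handles linkage, this protection, regression and private output together.

The known general route to such a tool is secure multiparty computation (SMPC), whose two-party guarantees rest on computational assumptions. The alternative is to require that all messages between the holders be jointly differentially private. This needs neither trust nor hardness assumptions, but it appears to rule out linkage, because no message may say much about any one identifier. It is then unclear how much of the information in the identifiers can still be used.

We answer this question for the model
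\begin{equation}\label{eq:model}
Y_i=X_i^\top\bb+\sigma e_i,\qquad X_i\sim\mathcal N(0,I_d),\quad e_i\sim\mathcal N(0,1),\qquad i=1,\dots,n,
\end{equation}
with $\|\bb\|\le1$ and $\sigma\le1$ unknown. Alice holds the records $(U_i,X_i)$ and Bob holds the records $(V_i,Y_i)$, each in a random order. The identifier pairs $(U_i,V_i)$ have a known finite law $P$ and are independent of the regression variables. We attach to $P$ and $d$ a concave function $\cI$, called the \emph{linkage information}. Our main result is that, for $n^{-1/2}\le\eps\le1$ and $0<\delta\le n^{-3}$, the best mean squared error of an $(\eps,\delta)$-private protocol is
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \frac{d}{\cI(n\eps^2)}\Big\},
\end{equation}
up to logarithmic factors and a factor $\gamma^2$ in the lower bound. Here $\gamma$ measures how far the maximal correlation of $U$ and $V$ within a block is from one. It is a constant when the identifier consists of any number of independent fields, each recorded exactly or with a fixed level of noise.

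For uniform identifiers with additive noise, $\cI(n\eps^2)$ is of order $\sum_{l\le n\eps^2}\lambda_l^2$, where $1=\lambda_1\ge\lambda_2\ge\cdots$ are the canonical correlations of $U$ and $V$. In effect, the holders can compare $n\eps^2$ aggregate features of their files, and a feature with correlation $\lambda$ is worth $\lambda^2$ observations. The cost therefore need not be small when the files are easy to link. Section~\ref{sec:examples} gives identifiers for which a curator has error $O(1/n)$, while the two-party error is $n^{-a+o(1)}$ with an explicit $a<1$, or even $\Omega(1/\log n)$.

The upper bound comes from a two-message form of sufficient statistics perturbation. Most of the work is in the lower bound, which has to cover any number of rounds. The two files are correlated through their identifiers even when $\bb=0$, so we cannot compare with a null hypothesis of independent inputs. Nor can we reveal the true pairing to the parties, since that removes the effect we want to measure. We first split the Fisher information of a protocol into contributions of single individuals. We then show that a private protocol which ignores the order of the records cannot concentrate these contributions on a few features of the identifier.

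Section~\ref{sec:prelim} describes the model and earlier work. Section~\ref{sec:algo} defines the linkage information and gives the protocol. The theorems are stated in Section~\ref{sec:theory} and applied to specific identifiers in Section~\ref{sec:examples}. Section~\ref{sec:discussion} lists limitations and open problems. The appendix contains all proofs.

\section{Preliminaries}\label{sec:prelim}

This section fixes the statistical model and the class of protocols, and then reviews related results. Throughout, $n\ge3$, $\|\cdot\|$ is the Euclidean or Hilbert norm, and $c,C$ are positive absolute constants whose values may change. We write $a\lesssim b$ for $a\le Cb$, and $[t]_R$ for the entrywise clipping of $t$ to $[-R,R]$.

\subsection{Linear Regression with Unlinked Files}

The quadruples $(U_i,V_i,X_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed. We assume the following.

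\medskip\noindent
(A1) Model \eqref{eq:model} holds with $e_i$ independent of $X_i$. The unknown parameters satisfy $\|\bb\|\le1$ and $0<\sigma\le1$.

\medskip\noindent
(A2) The pair $(U_i,V_i)$ is independent of $(X_i,Y_i)$. It has a known law $P$ on a finite set $\mathcal U\times\mathcal V$, with marginals $P_U,P_V$ of full support.

\medskip\noindent
Alice receives the records $A_i=(U_i,X_i)$ and Bob receives the records $B_i=(V_i,Y_i)$, in independent uniformly random orders. The law $P$ may depend on $n$, and no bound below depends on the size of $\mathcal U$ or $\mathcal V$.

The \emph{canonical correlations} $1=\lambda_1\ge\lambda_2\ge\cdots$ are the singular values, padded with zeros, of the operator $h\mapsto\E[h(U)\mid V]$ from $L^2(P_U)$ to $L^2(P_V)$. The \emph{maximal correlation} of two random variables is the norm of the corresponding operator on functions of mean zero. The maximal correlation of a product of joint laws is the largest of the maximal correlations of its factors \citep{Wit75}.

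\subsubsection{Structural Schemes of the Identifiers}

\paragraph{Blocks.} The blocks of $P$ are the connected components of the bipartite graph with edges $\{(u,v):P(u,v)>0\}$. They describe the part of the identifier on which the files always agree. The block $Z$ of an individual is a function of $U$ and also a function of $V$. Write $p_z=\Prob(Z=z)$, and let $P_z$ be the law of $(U,V)$ given $Z=z$. Only the lower bound uses the next condition.

\medskip\noindent
(A3) For some $\gamma\in(0,1/2]$, every $P_z$ has maximal correlation at most $1-\gamma$.

\medskip\noindent
Every finite $P$ satisfies (A3) for some $\gamma>0$, because each block is connected. Exact identifiers satisfy it with $\gamma=1/2$. If the identifier consists of independent fields that each satisfy (A3) with the same $\gamma$, then so does the whole identifier.

\paragraph{Additive noise.} In this scheme $U$ is uniform on a finite abelian group and $V=U+N$, with $N$ independent of $U$. It includes independent typing errors in the characters of a random string. The canonical correlations are the numbers $|\E\chi(N)|$, where $\chi$ ranges over the characters of the group.

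\subsection{Differential Privacy}

In a protocol, Alice and Bob take turns sending messages. Each message depends on the sender's file, the sender's private coins and the earlier messages. The transcript $\Pi$ consists of all messages and any public coins. Given files $\bm a$ and $\bm b$, multiplying the conditional densities of the messages shows that $\Pi$ has a density of the form
\begin{equation}\label{eq:rect}
f(\bm a,\tau)\,g(\bm b,\tau)
\end{equation}
with respect to a fixed $\sigma$-finite measure. We call any mechanism of the form \eqref{eq:rect} a protocol. This covers discrete messages and messages with densities, with no limit on their number, their length or the computation behind them.

\begin{definition}[Private protocol]\label{def:dp}
Two inputs $(\bm a,\bm b)$ and $(\bm a',\bm b')$ are neighbors if they differ in at most one record of each file, identifiers included. A protocol is $(\eps,\delta)$-private if, for all neighbors and all events $\mathcal O$,
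\[
\Prob(\Pi\in\mathcal O\mid\bm a,\bm b)\le e^\eps\,\Prob(\Pi\in\mathcal O\mid\bm a',\bm b')+\delta .
\]
\end{definition}

Given a party's own file and the transcript, that party's coins carry no further information about the other file. Definition~\ref{def:dp} therefore protects each file from the other holder, as well as protecting both files from the public. Up to constant factors in $\eps\le 1$ and $\delta$, it is two-party DP in the sense of \citet{MMPRTV10}.

We study the minimax risk
\[
\cR=\inf_{\Pi,\hat\bb}\ \sup_{\|\bb\|\le1,\ 0<\sigma\le1}\E\|\hat\bb-\bb\|^2 .
\]
The infimum is over $(\eps,\delta)$-private protocols and over estimators computed by one of the two parties from the transcript and that party's own file. Our lower bound thus applies even to an estimate that is never published. The estimator we construct uses the transcript alone.

We use two standard facts from \citet{DR14}. First, privacy parameters add under adaptive composition. Second, for $\eps,\delta\in(0,1)$, a statistic with $\ell_2$-sensitivity $\Delta$ becomes $(\eps,\delta)$-DP after adding independent Gaussian noise of standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta)}/\eps$ to each entry.

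\subsection{Related Work}

\citet{LL05} removed the bias caused by linkage errors by replacing the design matrix with its expectation under the linkage. \citet{LPK24} made that estimator private, assuming that one record has a bounded effect on the matching probabilities. Work on privacy-preserving record linkage instead aims to reveal the matching pairs and little else; see \citet{HMFS17} for a combination of DP and SMPC. Private sketches can estimate set statistics across two holders when the keys are exact \citep{PS21}.

For two parties with aligned records, \citet{MMPRTV10} showed that the inner product of two $n$-bit vectors requires error of order $\sqrt n$, up to a logarithm. They also constructed a function with a linear gap between two-party and central accuracy. \citet{HMST22} proved that beating the inner product bound under computational privacy implies key agreement. The closest statistical results are those of \citet{CAC25} on correlation and \citet{ACC26} on linear regression. They treat vertically partitioned data, where the alignment is known, and the interactive protocols of the latter paper have one message from each server. \citet{HLPS19} found the communication cost of estimating a correlation from aligned samples with any number of rounds.

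Without privacy, inference from two unaligned files is the broken sample problem. \citet{BH05} and \citet{JWX25} showed that detecting dependence between the files is governed by the canonical correlations. The inner product statistic of \citet{JWX25} is a nonprivate precursor of our estimator. We know of no earlier minimax rate for two-party private regression with a general law of noisy identifiers.

\section{Differentially Private Algorithm}\label{sec:algo}

The first speaker summarizes its file by sums weighted with features of the identifiers. The second speaker predicts the same features from its own identifiers and correlates the two summaries. We begin with the choice of features.

\subsection{Linkage Information}

\begin{definition}\label{def:info}
A map $\phi$ from $\mathcal U$ to a real Hilbert space is \emph{$m$-admissible} if
\begin{equation}\label{eq:adm}
\max_u\|\phi(u)\|^2\le m
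\qquad\text{and}\qquad
\E\langle\phi(U),t\rangle^2\le\|t\|^2\ \text{ for every vector }t.
\end{equation}
Admissible maps on $\mathcal V$ are defined in the same way. With maxima over $m$-admissible maps, put
\[
\cI_A(m)=\max_\phi\E\big\|\E[\phi(U)\mid V]\big\|^2,\qquad
\cI_B(m)=\max_\phi\E\big\|\E[\phi(V)\mid U]\big\|^2 .
\]
The linkage information and its integrated version are
\[
\cI(m)=\cI_A(m/d)+\cI_B(m),\qquad \cJ(m)=\int_0^m\cI(t)\,\frac{dt}{t}.
\]
\end{definition}

The first condition in \eqref{eq:adm} limits sensitivity. The second prevents one feature from being counted many times. By taking adjoints, the second condition is equivalent to
\begin{equation}\label{eq:adjoint}
\|\E[h(U)\phi(U)]\|^2\le\E h(U)^2\quad\text{for every real function }h.
\end{equation}
Both maximizations are semidefinite programs in the Gram matrix of $\phi$, so the maxima are attained by maps into some $\R^p$.

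\begin{lemma}\label{lem:info}
The following statements hold for $\cI_A$, and likewise for $\cI_B$.
\begin{enumerate}
\item[(i)] $\cI_A$ is nondecreasing and concave, and $\min\{m,1\}\le\cI_A(m)\le m$.
\item[(ii)] If $\cI_{A,z}$ denotes the same function for $P_z$, then $\sum_z\cI_{A,z}(p_zm)\le\cI_A(m)$.
\item[(iii)] For integers $m$, $\cI_A(m)\le\sum_{l\le m}\lambda_l^2$, with equality under additive noise.
\end{enumerate}
Moreover, $\cI(m)\le\cJ(m)\le(1+\log m)\,\cI(m)$ for $m\ge1$.
\end{lemma}

\subsection{Two-Party Sufficient Statistics Perturbation}

We describe both speaking orders at once by letting $Y_i$ have dimension $d_1$ and $X_i$ have dimension $d_2$. When Bob speaks first, $(d_1,d_2)=(1,d)$. When Alice speaks first, interchange the names of the parties and of their variables, so that $(d_1,d_2)=(d,1)$. In both cases the $d$ entries of $\E[X_iY_i^\top]$ are the coordinates of $\bb$. Set
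\begin{equation}\label{eq:params}
m_0=\frac{10^{-5}\,n\eps^2}{\log^2n\,\log(3/\delta)},\qquad
m_1=\frac{m_0}{d_1},\qquad R=3\sqrt{\log n},\qquad\Lambda=18\sqrt{m_1\log n}.
\end{equation}

\begin{algorithm}[ht]
\caption{Two-Party Sufficient Statistics Perturbation}\label{alg}
\begin{algorithmic}[1]
\Require The two files, the budget $(\eps,\delta)$, and an $m_1$-admissible map $\phi:\mathcal V\to\R^p$.
\State From $P$, compute $w(u)=\E[\phi(V)\mid U=u]$ and $\cI_0=\E\|w(U)\|^2$, assumed positive.
\State Bob draws a $p\times d_1$ matrix $G_1$ of independent $\mathcal N(0,1)$ entries and sends
\[
S=\frac1{\sqrt n}\sum_{j=1}^n\phi(V_j)\,[Y_j]_R^\top+G_1 .
\]
\State Alice draws a $d_2\times d_1$ matrix $G_2$ of independent $\mathcal N(0,d_2)$ entries and sends
\[
T=\frac1{\sqrt n}\sum_{i=1}^n[X_i]_R\,\big[w(U_i)^\top S\big]_\Lambda+G_2 .
\]
\Ensure $\bpriv$, the projection of $T/\cI_0\in\R^d$ onto the unit ball.
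\end{algorithmic}
\end{algorithm}

Neither sum in Algorithm~\ref{alg} depends on the order of a file. The conditional mean $w$ corrects for identifier errors in the way that the expected design matrix of \citet{LL05} corrects for linkage errors. Once $\phi$ and $w$ have been evaluated, the protocol takes $O(npd)$ arithmetic operations. Under additive noise and for $m_1\ge1$, no optimization is needed. The real and imaginary parts of the $\lfloor m_1\rfloor$ most correlated characters give at least half of the optimal $\cI_0$.

\section{Theoretical Results}\label{sec:theory}

We state the privacy guarantee, an error bound for Algorithm~\ref{alg}, and a lower bound for all protocols. The last two combine to give \eqref{eq:rate}.

\subsection{Privacy Guarantees}

\begin{theorem}[Privacy]\label{thm:privacy}
For $0<\eps\le1$ and $0<\delta<1$, Algorithm~\ref{alg} is an $(\eps,\delta)$-private protocol.
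\end{theorem}

The guarantee holds for arbitrary files. It does not depend on (A1)--(A3) or on the stability of any linkage procedure.

\subsection{Finite-Sample Error Bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume (A1) and (A2), and let $0<\eps\le1$ and $0<\delta<1$. Then Algorithm~\ref{alg} satisfies $\E\|\bpriv-\bb\|^2\le C\min\{1,d/\cI_0\}$. With optimal features and the better speaking order,
\[
\E\|\bpriv-\bb\|^2\le C\min\Big\{1,\frac d{\cI(m_0)}\Big\}.
\]
\end{theorem}

The two terms in $\cI(m)=\cI_A(m/d)+\cI_B(m)$ correspond to the two speaking orders. When Alice speaks first, she divides her budget among $d$ covariates.

\subsection{Minimax Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume (A1)--(A3), and let $n^{-1/2}\le\eps\le1$ and $0<\delta\le n^{-3}$. Then
\[
\cR\ge c\min\Big\{1,\frac{\gamma^2d}{\cJ(n\eps^2)}\Big\}.
\]
\end{theorem}

The proof has two main steps. The first assigns to individual $i$ the information that the transcript holds about that individual, given Alice's records before $i$ and Bob's records after $i$. Conditioning in opposite orders is a familiar device in information complexity \citep{BR11,HLPS19}. Here it yields an exact orthogonality relation for the score, although the inputs are correlated (Lemma~\ref{lem:orth}).

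The second step regards the posterior density of one record, centered and rescaled, as a feature map. Privacy gives the first condition in \eqref{eq:adm}. The second condition comes from the missing alignment: if $k$ of Alice's records in a block remain hidden, the transcript explains only a fraction $O(1/(\gamma k))$ of the variance of any fixed feature of one of them. Lemma~\ref{lem:spread} gives the precise statement. This is not a consequence of exchangeability alone, because Bob's records distinguish the hidden ones from each other.

\begin{corollary}[Minimax rate]\label{cor:rate}
Under the conditions of Theorem~\ref{thm:lower},
\[
\frac{c\,\gamma^2}{\log n}\,\min\Big\{1,\frac d{\cI(n\eps^2)}\Big\}
\ \le\ \cR\ \le\
C\log^2n\,\log(1/\delta)\,\min\Big\{1,\frac d{\cI(n\eps^2)}\Big\}.
\]
Under additive noise, the same bounds hold with $\sum_{l\le n\eps^2}\lambda_l^2$ in place of $\cI(n\eps^2)$.
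\end{corollary}

In particular, for constant $\gamma$ and polynomially small $\delta\le n^{-3}$, further rounds improve on two messages by at most a polylogarithmic factor.

\section{Rates for Specific Identifiers}\label{sec:examples}

We now evaluate the rate and compare it with the error of a curator who holds both files. An elementary benchmark is enough for the comparison. Call $P$ \emph{linkable} if some set $\mathcal C\subseteq\mathcal U\times\mathcal V$ satisfies $P(\mathcal C)\ge1/2$ and $(P_U\otimes P_V)(\mathcal C)\le n^{-3}$.

\begin{proposition}[Trusted curator]\label{prop:central}
Assume (A1) and (A2) with $d=1$, and let $P$ be linkable. A curator holding both unlinked files has an $(\eps,0)$-DP estimator with mean squared error at most $C/n+C\log^2n/(n\eps)^2$.
\end{proposition}

Let $H$ denote the binary entropy function, in bits.

\begin{corollary}\label{cor:examples}
Assume (A1) and (A2) with $d=1$. Fix $\eps\in(0,1]$, put $\delta=n^{-3}$, and let $n\to\infty$.
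\begin{enumerate}
\item[(i)] \emph{Exact identifiers.} If $U=V$ is uniform on at least $n$ values, then $\cR=n^{-1+o(1)}$.
\item[(ii)] \emph{Bit errors.} Fix $\kappa>1$ and $\theta\in(0,1/2)$. Let $U$ consist of $\lceil\kappa\log_2n\rceil$ uniform bits, and obtain $V$ by flipping each bit independently with probability $\theta$. Put $\lambda=1-2\theta$, let $t_1\in(0,1/2)$ solve $\kappa H(t_1)=1$, and put $t_*=\min\{t_1,\lambda^2/(1+\lambda^2)\}$. Then
\[
\cR=n^{-a+o(1)},\qquad a=\kappa\big(H(t_*)+2t_*\log_2\lambda\big)\in(0,1).
\]
If $\kappa(1-H(\theta))>3$, a curator attains error $O(1/n)$.
\item[(iii)] \emph{Linkable identifiers of almost no use.} Let $q\ge n^3$ be prime, let $U$ be uniform on $\mathbb F_q^2$, and let $V=U+(L,L^2)$ with $L$ independent and uniform on $\mathbb F_q$. Then $\cR\ge c/\log n$, whereas a curator attains error $O(1/n)$.
\end{enumerate}
\end{corollary}

For instance, $(\theta,\kappa)=(0.1,6)$ gives $a\approx0.90$, and $(\theta,\kappa)=(0.25,16)$ gives $a\approx0.77$. The curator has the parametric rate in both cases. In (iii), every true pair is recognizable, and with probability at least $1-1/n$ there is no false candidate at all.

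The curator's estimator in (ii) and (iii) runs in polynomial time. Assuming oblivious transfer, two parties can emulate an efficient central mechanism with computational privacy \citep{BNO08,MPRV09}. These examples therefore measure the statistical value of SMPC. At a fixed budget it is at most polylogarithmic for exact identifiers, but identifier errors can raise it to a factor of order $n/\log n$.

\section{Discussion}\label{sec:discussion}

When two holders communicate only through differentially private messages, the effective sample size for regression is the linkage information $\cI(n\eps^2)$, within the factors stated in Corollary~\ref{cor:rate}. It can be computed from the identifier model before any data are exchanged. The holders can therefore tell in advance whether two noisy messages will do, or whether they need a trusted linker or cryptography.

Several restrictions remain. We take $P$ as known, much as secondary analyses of linked data take the matching probabilities as known. The lower bound continues to apply when $P$ is unknown, but the cost of adapting to it is open. We also assume an isotropic Gaussian design, files that cover the same individuals, and identifiers that are independent of the regression variables. The lower bound uses the fact that $\sigma$ is unknown.

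We do not know whether the factor $\gamma^2$ can be removed. It matters for finely measured numerical identifiers, whose maximal correlation can be close to one. Other natural goals are to close the logarithmic gap, to cover $n^{-3}<\delta\ll1/n$, and to find the rate for $\delta=0$. In the last case Theorem~\ref{thm:lower} still gives a lower bound, but Algorithm~\ref{alg} is unavailable.

\appendix
\section{Proofs}

\subsection{Lemmas}

The five lemmas of this section are used for Theorem~\ref{thm:lower}. We assume throughout that $n^{-1/2}\le\eps\le1$ and $0<\delta\le n^{-3}$. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

\paragraph{One pair of records.}
Let $(A,B)$ have a law $\sP$ with marginals $\mu,\nu$ and maximal correlation at most $1-\gamma$. A random element $\omega$ is a \emph{private output} for this pair if its conditional laws $W_{ab}$, given $(A,B)=(a,b)$, satisfy $W_{ab}\le e^\eps W_{a'b'}+\delta$ on all events, for all $a,b,a',b'$. Any two mixtures $W,W'$ of these laws satisfy the same inequality. Integrating over level sets gives
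\begin{equation}\label{eq:transfer}
\int F\,dW\le3\int F\,dW'+M\delta\qquad\text{whenever }0\le F\le M.
\end{equation}
Put $W_0=\iint W_{ab}\,\mu(da)\nu(db)$. We use three expectations:
\begin{itemize}
\item under $\E$, $(A,B)\sim\sP$ and $\omega\sim W_{AB}$;
\item under $\E_\perp$, $(A,B)\sim\mu\otimes\nu$ and $\omega\sim W_{AB}$;
\item under $\E_0$, $(A,B)\sim\sP$ and $\omega\sim W_0$ independently.
\end{itemize}

\begin{lemma}\label{lem:poincare}
Let $\psi=\psi(A,\omega)$ and $\chi=\chi(B,\omega)$ be bounded by $M$ in absolute value, and put $\psi_0(\omega)=\int\psi(a,\omega)\mu(da)$. Under each of $\E$, $\E_\perp$ and $\E_0$, the mean of $(\psi-\psi_0)^2+(\chi-\psi_0)^2$ is at most
\[
\frac C\gamma\big(\E(\psi-\chi)^2+M^2\delta\big).
\]
\end{lemma}

\begin{proof}
Fix $\omega$ and integrate over $\sP$. The bound on maximal correlation gives
\[
\int(\psi-\chi)^2d\sP\ge\gamma(\operatorname{Var}_\mu\psi+\operatorname{Var}_\nu\chi)+\Big(\psi_0-\int\chi\,d\nu\Big)^2
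\ge\gamma\int\big[(\psi-\psi_0)^2+(\chi-\psi_0)^2\big]d\sP .
\]
Now integrate over $W_0$. By \eqref{eq:transfer}, applied for each $(a,b)$, we have $\E_0(\psi-\chi)^2\le3\E(\psi-\chi)^2+4M^2\delta$. This proves the claim for $\E_0$. The mean under $\E_0$ is unchanged if $\sP$ is replaced by $\mu\otimes\nu$, since each summand involves only one of $A$ and $B$. Another use of \eqref{eq:transfer} gives the claims for $\E$ and $\E_\perp$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $s=s(A,B)$ have a finite fourth moment. Let $\eta$ be its orthogonal projection, under $\E$, onto the closed span of the square integrable functions of $(A,\omega)$ and those of $(B,\omega)$. Then
\[
\E\eta^2\lesssim\frac1\gamma\Big(\big\|\E[s\mid A,\omega]\big\|_2^2+\big\|\E[s\mid B,\omega]\big\|_2^2+\|s\|_4^2\sqrt\delta\Big).
\]
\end{lemma}

\begin{proof}
The norm $\|\eta\|_2$ is the supremum of $\E[st]/\sqrt\delta$ over the variables $t=\psi(A,\omega)-\chi(B,\omega)$ in this span with $\E t^2=\delta$. Fix such a $t$. Subtracting the same function of $\omega$ from $\psi$ and $\chi$, we may assume that zero is a $\mu$-median of $\psi(\cdot,\omega)$ for each $\omega$. Put $\bar\psi=[\psi]_1$, $\bar\chi=[\chi]_1$ and $\bar t=\bar\psi-\bar\chi$. Clipping is monotone and $1$-Lipschitz, so $|\bar t|\le|t|$ and $|t-\bar t|\le|t|$.

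Apply Lemma~\ref{lem:poincare} to $\bar\psi$ and $\bar\chi$, with $M=1$. A mean and a median differ by at most a standard deviation, so $\E_0\bar\psi_0^2\le\E_0(\bar\psi-\bar\psi_0)^2\lesssim\delta/\gamma$. By \eqref{eq:transfer}, also $\E\bar\psi_0^2\lesssim\delta/\gamma$. The same lemma then gives
\[
\E\bar\psi^2+\E\bar\chi^2\lesssim\delta/\gamma .
\]
The event $t\ne\bar t$ forces $|\bar\psi|=1$ or $|\bar\chi|=1$, so its probability is at most $C\delta/\gamma$. By H\"older's inequality,
\begin{align*}
\E[st]&=\E[s\bar\psi]-\E[s\bar\chi]+\E[s(t-\bar t)]\\
&\lesssim\sqrt{\delta/\gamma}\,\Big(\big\|\E[s\mid A,\omega]\big\|_2+\big\|\E[s\mid B,\omega]\big\|_2\Big)+\|s\|_4\sqrt\delta\,(\delta/\gamma)^{1/4}.
\end{align*}
Divide by $\sqrt\delta$, take the supremum and square.
\end{proof}

\paragraph{Two files.}
In the next three lemmas the pairs $(A_i,B_i)$ are independent. Pair $i$ has a law $\sP_i\ll\mu_i\otimes\nu_i$, with marginals $\mu_i,\nu_i$ and maximal correlation at most $1-\gamma$. The indices are divided into intervals, called blocks, on each of which $\sP_i$ is constant. The protocol is $(\eps,\delta)$-private. Its factors $f$ and $g$ in \eqref{eq:rect} are symmetric functions of Alice's and Bob's records, respectively. Write $\bm A=(A_1,\dots,A_n)$, $\bm B=(B_1,\dots,B_n)$ and
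\[
\omega_i=(A_{<i},B_{>i},\Pi).
\]
The other pairs are independent of pair $i$, so $\omega_i$ is a private output for pair $i$. Define
\begin{align*}
f_i(a,\omega_i)&=\int f(A_{<i},a,a_{>i},\Pi)\prod_{j>i}\sP_j(da_j\mid B_j),\\
g_i(b,\omega_i)&=\int g(b_{<i},b,B_{>i},\Pi)\prod_{j<i}\sP_j(db_j\mid A_j).
\end{align*}

\begin{lemma}\label{lem:orth}
Let $s_i=s_i(A_i,B_i)$ be centered and square integrable. Let $\eta_i$ be the projection of $s_i$ defined in Lemma~\ref{lem:proj}, with $\omega=\omega_i$. Then
\[
\Big\|\E\Big[\sum_is_i\Bigm|\Pi,\bm B\Big]\Big\|_2^2\le\sum_i\E\eta_i^2 .
\]
The same holds with $\bm A$ in place of $\bm B$.
\end{lemma}

\begin{proof}
The residual $\xi_i=s_i-\eta_i$ is a function of $(A_{\le i},B_{\ge i},\Pi)$. It has conditional mean zero given $(B_i,\omega_i)$ and given $(A_i,\omega_i)$. By \eqref{eq:rect}, the law of $A_i$ given $(A_{<i},\bm B,\Pi)$ is proportional to $f_i(a,\omega_i)\sP_i(da\mid B_i)$, which does not involve $B_{<i}$. This and the symmetric statement for $B_i$ give
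\begin{equation}\label{eq:mart}
\E[\xi_i\mid A_{<i},\bm B,\Pi]=0,\qquad\E[\xi_i\mid\bm A,B_{>i},\Pi]=0 .
\end{equation}
For $j<i$, both $s_j$ and $\xi_j$ are functions of $(A_{<i},\bm B,\Pi)$. For $j>i$, both are functions of $(\bm A,B_{>i},\Pi)$. Hence $\E[\xi_is_j]=\E[\xi_i\xi_j]=0$ for $i\ne j$. Also $\E[s_is_j]=0$ by independence, so the $\eta_i$ are pairwise orthogonal. By \eqref{eq:mart}, the sums $\sum_is_i$ and $\sum_i\eta_i$ have the same conditional mean given $(\Pi,\bm B)$, and also given $(\Pi,\bm A)$. Jensen's inequality finishes the proof.
\end{proof}

Now fix $i$, and use the one-pair notation with $\omega=\omega_i$ and $\sP=\sP_i$. Given $(A_i,B_i)=(a,b)$, the variable $\omega$ has density $f_i(a,\omega)g_i(b,\omega)$ with respect to a measure that does not depend on $(a,b)$. Therefore
\[
\frac{dW_{ab}}{dW_0}=r(a,\omega)\,q(b,\omega),\qquad r=\frac{f_i}{\int f_i\,d\mu},\qquad q=\frac{g_i}{\int g_i\,d\nu}.
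\]
Here and below, statements about $a$ and $b$ hold almost everywhere. Note that $r(a,\cdot)$ is the $W_0$-density of the mixture $W_a=\int W_{ab}\,\nu(db)$, and that $\int r\,d\mu=1$. Put
\[
\alpha(a,\omega)=\min\{r(a,\omega),3\}-1 .
\]

\begin{lemma}\label{lem:spread}
Let $k$ be the number of indices $j\ge i$ in the block of $i$. Then
\begin{enumerate}
\item[(i)] $\E_0\,\alpha(a,\omega)^2\lesssim\eps^2$;
\item[(ii)] $\displaystyle\E_0\Big(\int h(a)\alpha(a,\omega)\mu(da)\Big)^2\lesssim\frac1{\gamma k}\int h^2d\mu$ for every $h\in L^2(\mu)$.
\end{enumerate}
\end{lemma}

The proof of (ii) reveals records one at a time and compares each gain in explained variance with a squared covariance. That idea comes from correlation rounding \citep{RT12}.

\begin{proof}
Privacy gives $\E_0(r-e^\eps)_+\le\delta$ and $\E_0(e^{-\eps}-r)_+\le\delta$ for fixed $a$. Thus $|\alpha|$ is at most $e^\eps-1$ plus a variable in $[0,2]$ of mean at most $2\delta$. Since $\delta\le\eps^2$, part (i) follows.

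For (ii), first suppose that $\int h\,d\mu=0$, $\int h^2d\mu\le1$ and $|h|\le M$. We claim that
\begin{equation}\label{eq:claim}
\E_0\Big(\int hr\,d\mu\Big)^2\lesssim\frac1{\gamma k}+M\sqrt{\delta/\gamma}.
\end{equation}

\emph{Step 1: a martingale.} Let $\E'$ refer to running the protocol with pair $i$ drawn from $\mu\otimes\nu$ and the other pairs unchanged. For $0\le l\le k-1$, put
\[
h_l=\E'[h(A_i)\mid\Pi,\bm B,A_{<i},A_{i+1},\dots,A_{i+l}],\qquad v_l=\E'h_l^2 .
\]
Then $v_0\le\dots\le v_{k-1}\le1$. By \eqref{eq:rect}, $h_0=\int hr\,d\mu$. Under $\E'$ the law of $\omega$ is $W_0$, so $v_0$ is the left side of \eqref{eq:claim}.

\emph{Step 2: one increment.} Fix $l\ge1$, put $j=i+l$, and let
\[
\zeta=\big(\Pi,\ (B_t)_{t\ne i,j},\ (A_t)_{t<j,\,t\ne i}\big).
\]
Let $F(a,a',\zeta)$ be obtained from $f$ by setting $A_i=a$ and $A_j=a'$ and integrating each $A_t$, $t>j$, against $\sP_t(\cdot\mid B_t)$. It is symmetric in $(a,a')$. Put
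\[
\psi(a',\zeta)=\frac{\int h(a)F(a,a',\zeta)\mu(da)}{\int F(a,a',\zeta)\mu(da)},
\]
with value zero where the ratio is undefined. Bob's factor $g$ cancels in Bayes' formula. Hence $h_l=\psi(A_j,\zeta)$, and $h_{l-1}$ is a function $\chi(B_j,\zeta)$. Both functions are bounded by $M$, and $\E'(\psi-\chi)^2=v_l-v_{l-1}$.

Pair $j$ has law $\sP$, and $\zeta$ is a private output for it. Let $\E''$ refer to drawing both pair $i$ and pair $j$ from $\mu\otimes\nu$. With $\psi_0=\int\psi(a',\zeta)\mu(da')$, Lemma~\ref{lem:poincare} gives
\begin{equation}\label{eq:D}
\max\big\{\E'(\psi-\psi_0)^2,\ \E''(\psi-\psi_0)^2\big\}\le D^2,\qquad D^2:=\frac C\gamma\big(v_l-v_{l-1}+M^2\delta\big).
\end{equation}

\emph{Step 3: symmetry.} Under $\E''$ we still have $\E''[h(A_i)\mid A_j,\zeta]=\psi$. By the symmetry of $F$, the triples $(A_i,A_j,\zeta)$ and $(A_j,A_i,\zeta)$ have the same law. Also $A_i$ and $A_j$ are independent, so $\E''[\psi\,h(A_j)]=\E''[h(A_i)h(A_j)]=0$. These three facts yield
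\[
\E''[\psi_0\psi]=\E''[\psi_0h(A_i)]=\E''[\psi_0h(A_j)]=\E''[(\psi_0-\psi)h(A_j)]\le D .
\]
Since $\psi_0^2\le2\psi_0\psi+(\psi-\psi_0)^2$, we get $\E''\psi_0^2\le2D+D^2$. By \eqref{eq:transfer}, $\E'\psi_0^2\le3\E''\psi_0^2+M^2\delta$. Combining this with \eqref{eq:D} gives $v_l=\E'\psi^2\lesssim D+D^2$. As $v_l\le1$, it follows that $v_l\lesssim D$. In other words, for an absolute constant $C_1$,
\begin{equation}\label{eq:riccati}
v_l^2\le\frac{C_1}\gamma\big(v_l-v_{l-1}+M^2\delta\big).
\end{equation}

\emph{Step 4: iteration.} If $v_0^2\le2C_1M^2\delta/\gamma$, then \eqref{eq:claim} holds. Otherwise $v_l\ge v_0$ and \eqref{eq:riccati} give $v_l-v_{l-1}\ge\gamma v_l^2/(2C_1)$ for every $l$. Then $1/v_{l-1}-1/v_l\ge\gamma/(2C_1)$. Summing over $l$ yields $1/v_0\ge1+(k-1)\gamma/(2C_1)$, which proves \eqref{eq:claim}.

\emph{Step 5: general $h$.} Let $\int h^2d\mu=1$, and put $h^\flat=h\,1\{|h|\le\sqrt k\}$. Then
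\[
\int h\alpha\,d\mu=\int\Big(h^\flat-\int h^\flat d\mu\Big)r\,d\mu-\int h^\flat(r-3)_+\,d\mu+\int(h-h^\flat)\alpha\,d\mu .
\]
Apply \eqref{eq:claim} to the first term with $M=2\sqrt k$. Since $\delta\le k^{-3}$, its second moment is at most $C/(\gamma k)$. The variable $\int(r-3)_+d\mu$ lies in $[0,1]$ and has mean at most $\delta$, so the second term has second moment at most $k\delta\le1/k$. The third term is at most $2/\sqrt k$ in absolute value, because $|\alpha|\le2$ and $\int|h-h^\flat|d\mu\le1/\sqrt k$.
\end{proof}

\begin{lemma}\label{lem:cond}
Suppose that $s=s(A_i,B_i)$ has a finite fourth moment and $\E[s\mid B_i]=0$. Put $K(b,\omega)=\int s(a,b)\alpha(a,\omega)\sP(da\mid b)$. Then
\[
\big\|\E[s\mid B_i,\omega]\big\|_2^2\lesssim\E_0K(B_i,\omega)^2+\|s\|_4^2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $\bar r(b,\omega)=\int r(a,\omega)\sP(da\mid b)$. We first show that each of the events $\{r>3\}$, $\{q>3\}$ and $\{\bar r<1/6\}$, evaluated at $(A_i,B_i,\omega)$, has probability $O(\delta)$. For fixed $a$,
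\[
W_a(r>3)\le e\,W_0(r>3)+\delta\le(e/3)\,W_a(r>3)+\delta,
\]
so $W_a(r>3)\le11\delta$. The same argument applies to $q$. For fixed $b$, the function $\bar r(b,\cdot)$ is the $W_0$-density of a mixture of the $W_a$. Hence $W_0(\bar r<1/6)\le\frac12W_0(\bar r<1/6)+\delta$. In each case \eqref{eq:transfer} carries the bound over to $W_{ab}$.

Put $s'=s\min\{1,3/r\}$. By the Cauchy--Schwarz inequality, $\E(s-s')^2\lesssim\|s\|_4^2\sqrt\delta$. Since $\int s(a,b)\sP(da\mid b)=0$, Bayes' formula gives $\E[s'\mid B_i,\omega]=K/\bar r$. The pair $(B_i,\omega)$ has density $q\bar r$ with respect to $\nu\otimes W_0$. So the event $\{q\le3,\ \bar r\ge1/6\}$ contributes at most $18\,\E_0K^2$ to $\E(K/\bar r)^2$. Its complement contributes at most $C\|s\|_4^2\sqrt\delta$, by the Jensen and Cauchy--Schwarz inequalities.
\end{proof}

Lemmas~\ref{lem:spread} and~\ref{lem:cond} have mirror images, obtained by interchanging the parties and reversing the order of the indices. In them $q$ replaces $r$, and $k$ is replaced by the number $k'$ of indices $j\le i$ in the block of $i$.

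\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
(i) Let $G(u,u')=\langle\phi(u),\phi(u')\rangle$ and $\Delta=\operatorname{diag}(P_U)$. Admissibility means that $G\succeq0$, $\Delta^{1/2}G\Delta^{1/2}\preceq I$ and $G(u,u)\le m$ for all $u$. These constraints are jointly convex in $(G,m)$, and the objective is linear in $G$. This gives monotonicity and concavity. Jensen's inequality gives $\cI_A(m)\le m$, and a constant feature gives $\cI_A(m)\ge\min\{m,1\}$.

(ii) Choose optimal $p_zm$-admissible maps $\phi_z$ for the laws $P_z$, with values in mutually orthogonal spaces. The map equal to $\phi_z/\sqrt{p_z}$ on block $z$ is $m$-admissible for $P$. Since $V$ determines the block, its objective value is $\sum_z\cI_{A,z}(p_zm)$.

(iii) The kernel $G$ defines an operator $\mathcal G$ on $L^2(P_U)$ with $0\preceq\mathcal G\preceq I$ and trace at most $m$. If $\mathcal T$ is the conditional expectation operator, the objective is $\operatorname{tr}(\mathcal T^*\mathcal T\mathcal G)\le\sum_{l\le m}\lambda_l^2$. Under additive noise, let $\phi$ list the real and imaginary parts of the $m$ characters with the largest $|\E\chi(N)|$, or of all characters if there are fewer. Then $\|\phi\|^2\le m$, and \eqref{eq:adjoint} is Bessel's inequality. Since $\E[\chi(U)\mid V]=\chi(V)\,\overline{\E\chi(N)}$, this map attains the bound.

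By (i), $\cI_A(t)/t$ is nonincreasing and equals one for $t\le1$. So $\int_0^m\cI_A(t)\,dt/t$ lies between $\cI_A(m)$ and $(1+\log\max\{m,1\})\,\cI_A(m)$, for every $m>0$. The same holds for $\cI_B$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Replacing one of Bob's records changes the mean of $S$ by at most $2R\sqrt{m_0/n}$ in Frobenius norm. For fixed $S$, replacing one of Alice's records changes the mean of $T$ by at most $2R\Lambda\sqrt{d_1d_2/n}$. In both cases the ratio of the sensitivity to the standard deviation of the noise is at most
\[
108\log n\,\sqrt{m_0/n}<\frac{\eps}{2\sqrt{2\log(2.5/\delta)}} .
\]
Each message is therefore $(\eps/2,\delta/2)$-DP, and adaptive composition gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The squared error never exceeds $4$, so we may assume $\cI_0\ge d$. Then $d\le\cI_0\le m_1\le n$. Note that $\|w(u)\|^2\le m_1$ for all $u$.

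We first show that clipping at $\Lambda$ rarely occurs. An entry of $w(U_i)^\top S$ is a sum of $n$ terms indexed by $j$, plus a centered Gaussian of conditional variance at most $m_1$. Each term is at most $Rm_1/\sqrt n\le\sqrt{m_1/\log n}$ in absolute value. Given $U_i$, the terms with $j\ne i$ are independent and centered, with total variance at most $2m_1$ by \eqref{eq:adm}. By Bernstein's inequality, their sum exceeds $12\sqrt{m_1\log n}$ in absolute value with probability at most $2n^{-12}$. The same probability bound holds for the Gaussian at level $5\sqrt{m_1\log n}$. A union bound over the $nd_1\le n^2$ entries shows that clipping occurs with probability at most $4n^{-10}$. This event adds at most $16n^{-10}$ to the risk.

It remains to analyze $T$ without that clipping. Fix one entry, and let $x_i,y_i$ be the corresponding coordinates of $[X_i]_R,[Y_i]_R$. They are centered and independent of the identifiers. With $t_{ij}=x_iy_j\langle w(U_i),\phi(V_j)\rangle$, the entry equals
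\[
\frac1n\sum_it_{ii}+\frac1n\sum_{i\ne j}t_{ij}+\Big\langle\frac1{\sqrt n}\sum_ix_iw(U_i),\,G\Big\rangle+G',
\]
where $G\sim\mathcal N(0,I_p)$ and $G'\sim\mathcal N(0,d_2)$. We bound the four terms in turn.

Since $\E\langle w(U),\phi(V)\rangle=\cI_0$, the first term has mean $\cI_0\,\E[x_1y_1]$. Its variance is at most $Cm_1\cI_0/n\le C\cI_0$. Gaussian tail bounds show that $\E[x_1y_1]$ is within $Ce^{-R^2/8}\le C/n$ of the corresponding coordinate of $\bb$. In the second term, $\E[t_{ij}t_{i'j'}]=0$ unless $\{i,j\}=\{i',j'\}$, and $\E t_{ij}^2\le2\cI_0$ by \eqref{eq:adm}. Its second moment is thus at most $4\cI_0$. The third term has second moment at most $\cI_0$, and the fourth has second moment $d_2\le d$.

Divide by $\cI_0$ and sum over the $d$ entries. Projection onto the unit ball does not increase the error, so
\[
\E\|\bpriv-\bb\|^2\lesssim\frac d{\cI_0}+\frac{d^2}{\cI_0^2}+\frac d{n^2}\lesssim\frac d{\cI_0}.
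\]
With optimal features, the two speaking orders give $\cI_0=\cI_B(m_0)$ and $\cI_0=\cI_A(m_0/d)$. The larger value is at least $\cI(m_0)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a submodel with fixed marginals.} Restrict to $\|\bb\|\le1/2$ and $\sigma^2=1-\|\bb\|^2$. Then $X$ and $Y$ have the standard normal laws $\mathcal N_d$ and $\mathcal N_1$ for every $\bb$. Let $\rho_{\bb}(x,y)$ be their joint density with respect to $\mathcal N_d\otimes\mathcal N_1$, and put $\dot\rho_j=\partial\rho_{\bb}/\partial\beta_j$. The score for coordinate $j$ is
\[
s^{(j)}=\frac{\dot\rho_j}{\rho_{\bb}}=\frac{x_je}\sigma-\frac{\beta_j(e^2-1)}{\sigma^2},\qquad e=\frac{y-x^\top\bb}\sigma .
\]
Thus $\|s^{(j)}\|_4\le C$. Because the marginals are fixed, $\E[s^{(j)}\mid X]=\E[s^{(j)}\mid Y]=0$.

Mehler's formula states that $\rho_{\bb}=\sum_{l\ge0}\|\bb\|^l\,\mathrm{He}_l(x^\top\bb/\|\bb\|)\,\mathrm{He}_l(y)$, where the $\mathrm{He}_l$ are the orthonormal Hermite polynomials. Hence $(X,Y)$ has maximal correlation $\|\bb\|\le1/2$, and
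\[
\iint\rho_{\bb}\,\rho_{\bb'}\,d\mathcal N_d\,d\mathcal N_1=\frac1{1-\langle\bb,\bb'\rangle}.
\]
Let $\Gamma(y)$ be the $d\times d$ matrix with entries $\int\dot\rho_j(x,y)\dot\rho_{j'}(x,y)\,\mathcal N_d(dx)$. Differentiating the last identity gives, for unit vectors $t$,
\begin{equation}\label{eq:gamma}
\E\,t^\top\Gamma(Y)t=\frac1{(1-\|\bb\|^2)^2}+\frac{2\langle\bb,t\rangle^2}{(1-\|\bb\|^2)^3}\le3 .
\end{equation}
The matrix $\Gamma(y)$ commutes with every orthogonal map that fixes $\bb$. It therefore acts as a scalar on the span of $\bb$ and as a scalar on its orthogonal complement. By \eqref{eq:gamma}, its operator norm $\ell(y)$ satisfies $\E\ell(Y)\le6$.

\emph{Step 2: reduction to the setting of the lemmas.} Averaging $f$ and $g$ over the random orders makes them symmetric, and it preserves \eqref{eq:rect} and privacy. Suppose that Bob computes the estimate; the other case is identical. Given $(\Pi,\bm B)$, the order in which he received his file has a law that does not depend on $\bm A$ or $\bb$. So the estimate is a randomized function of $(\Pi,\bm B)$. The Fisher information of $(\Pi,\bm B)$ about $\beta_j$ is
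\[
\mathcal F_j(\bb)=\Big\|\E\Big[\sum_is^{(j)}_i\Bigm|\Pi,\bm B\Big]\Big\|_2^2,\qquad s_i^{(j)}=s^{(j)}(X_i,Y_i).
\]
Condition on the block labels $Z_1,\dots,Z_n$, which are functions of either file. Let $n_z$ be the size of block $z$, and renumber the individuals so that blocks are intervals. The pairs $(A_i,B_i)$ remain independent. In block $z$, their law is the product of $P_z$ and the law of $(X,Y)$. Its maximal correlation is at most $\max\{1-\gamma,1/2\}=1-\gamma$. All the lemmas above therefore apply.

\emph{Step 3: the posterior gives admissible features.} Fix $i$ in block $z$, with $k$ and $\alpha$ as in Lemma~\ref{lem:spread}. Write $\E_z$ for expectation under $P_z$. For each $y$, define a map $\phi_y$ from identifiers to the Hilbert space $L^2(W_0)^d$ by
\[
\phi_y(u)=\Big(\int\dot\rho_j(x,y)\,\alpha\big((u,x),\cdot\big)\,\mathcal N_d(dx)\Big)_{j\le d}.
\]
Let $K_j$ be the function of Lemma~\ref{lem:cond} for the score $s^{(j)}$. The law of $A_i$ given $B_i=(v,y)$ is $P_z(du\mid v)\,\rho_{\bb}(x,y)\,\mathcal N_d(dx)$. Hence
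\begin{equation}\label{eq:K}
\big(K_j((v,y),\cdot)\big)_{j\le d}=\E_z[\phi_y(U)\mid V=v].
\end{equation}
The Gram matrix of the functions $\dot\rho_j(\cdot,y)$ has norm $\ell(y)$, so Lemma~\ref{lem:spread}(i) gives
\[
\|\phi_y(u)\|^2\le\ell(y)\int\E_0\,\alpha\big((u,x),\omega\big)^2\,\mathcal N_d(dx)\le C_2\,\ell(y)\,\eps^2 .
\]
Next apply Lemma~\ref{lem:spread}(ii) to the functions $h(u)\dot\rho_j(x,y)$ and sum over $j$. Enlarging the absolute constant $C_2$ if necessary, we obtain
\[
\big\|\E_z[h(U)\phi_y(U)]\big\|^2\le\frac{C_2\,d\,\ell(y)}{\gamma k}\,\E_zh(U)^2 .
\]
By \eqref{eq:adjoint}, the map $\phi_y\sqrt{\gamma k/(C_2d\,\ell(y))}$ is $(k\eps^2/d)$-admissible for $P_z$. (If $\ell(y)=0$, then $\phi_y=0$ and there is nothing to bound.) Definition~\ref{def:info}, identity \eqref{eq:K} and $\E\ell(Y)\le6$ now give
\[
\sum_j\E_0K_j^2\lesssim\frac d{\gamma k}\,\cI_{A,z}(k\eps^2/d).
\]
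By Lemma~\ref{lem:cond},
\begin{equation}\label{eq:sideA}
\sum_j\big\|\E[s_i^{(j)}\mid B_i,\omega_i]\big\|_2^2\lesssim\frac d{\gamma k}\,\cI_{A,z}(k\eps^2/d)+d\sqrt\delta .
\end{equation}

For the other side we use the mirror lemmas, one coordinate at a time. Let $\alpha'=\min\{q,3\}-1$ and $\ell_j(x)=\int\dot\rho_j(x,y)^2\,\mathcal N_1(dy)$. Consider the map
\[
v\mapsto\int\dot\rho_j(x,y)\,\alpha'\big((v,y),\cdot\big)\,\mathcal N_1(dy)\in L^2(W_0).
\]
The same two estimates show that it is $k'\eps^2$-admissible after multiplication by $\sqrt{\gamma k'/(C_2\ell_j(x))}$. Since $\E\ell_j(X)\le3$ by \eqref{eq:gamma},
\begin{equation}\label{eq:sideB}
\sum_j\big\|\E[s_i^{(j)}\mid A_i,\omega_i]\big\|_2^2\lesssim\frac d{\gamma k'}\,\cI_{B,z}(k'\eps^2)+d\sqrt\delta .
\end{equation}

\emph{Step 4: summation.} Let $\cI_z$ and $\cJ_z$ be the functions $\cI$ and $\cJ$ for the law $P_z$. As $i$ runs over block $z$, each of $k$ and $k'$ runs over $1,\dots,n_z$. Combine Lemmas~\ref{lem:orth} and~\ref{lem:proj} with \eqref{eq:sideA} and \eqref{eq:sideB}, and average over the block labels. This gives
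\[
\sum_j\mathcal F_j(\bb)\lesssim\frac d{\gamma^2}\,\E\sum_z\sum_{k=1}^{n_z}\frac{\cI_z(k\eps^2)}k+\frac{dn\sqrt\delta}\gamma .
\]
The function $\cI_z(t)/t$ is nonincreasing. So the inner sum is at most $\cJ_z(n_z\eps^2)$, and $\cJ_z$ is concave. Jensen's inequality and Lemma~\ref{lem:info}(ii) yield
\[
\E\sum_z\cJ_z(n_z\eps^2)\le\sum_z\cJ_z(p_zn\eps^2)=\int_0^{n\eps^2}\sum_z\cI_z(p_zt)\,\frac{dt}t\le\cJ(n\eps^2).
\]
Also $n\sqrt\delta\le1\le\cJ(n\eps^2)$. We conclude that
\begin{equation}\label{eq:fisher}
\sum_j\mathcal F_j(\bb)\lesssim\frac{d\,\cJ(n\eps^2)}{\gamma^2}\qquad\text{for all }\|\bb\|\le\tfrac12 .
\end{equation}

\emph{Step 5: from information to risk.} Let $t_0=1/(2\sqrt d)$. Give the coordinates of $\bb$ independent priors with density $t_0^{-1}\cos^2(\pi t/(2t_0))$ on $[-t_0,t_0]$. Then $\|\bb\|\le1/2$, and each coordinate prior has Fisher information $4\pi^2d$. We may take the estimator to be bounded, by projecting it onto the unit ball. Differentiation under the expectation is then justified by the smoothness of the Gaussian likelihood of the full data. The van Trees inequality \citep{GL95} gives
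\[
\E(\hat\beta_j-\beta_j)^2\ge\frac1{\E\mathcal F_j(\bb)+4\pi^2d},
\]
where expectations now include the prior. Summing over $j$ and using convexity and \eqref{eq:fisher},
\[
\E\|\hat\bb-\bb\|^2\ge\frac{d^2}{C\gamma^{-2}d\,\cJ(n\eps^2)+4\pi^2d^2}\ge c\min\Big\{1,\frac{\gamma^2d}{\cJ(n\eps^2)}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The lower bound follows from Theorem~\ref{thm:lower} and $\cJ(n\eps^2)\le(1+\log n)\,\cI(n\eps^2)$. The upper bound follows from Theorems~\ref{thm:privacy} and~\ref{thm:upper}, since concavity gives $\cI(m_0)\ge\cI(n\eps^2)\,m_0/(n\eps^2)$. Under additive noise, Lemma~\ref{lem:info} gives $\sum_{l\le m}\lambda_l^2\le\cI(m)\le4\sum_{l\le m}\lambda_l^2$ for all real $m\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:central}]
Join a record of Alice to a record of Bob when their identifiers form a pair in $\mathcal C$. Take $R$ from \eqref{eq:params}. Let $M_1$ be the maximum weight of a matching when edge $(i,j)$ has weight $R^2+[X_i]_R[Y_j]_R\in[0,2R^2]$. Let $M_0$ be the maximum weight when every edge has weight $R^2$. Replacing one record changes a maximum matching weight by at most the largest possible edge weight. So $M_1-M_0$ changes by at most $6R^2$ between neighbors. Add Laplace noise of scale $6R^2/\eps$, divide by $nP(\mathcal C)$, and project onto $[-1,1]$. The result is $(\eps,0)$-DP \citep{DR14}.

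With probability at least $1-1/n$, no edge joins two different individuals. On that event,
\[
M_1-M_0=\sum_i1\{(U_i,V_i)\in\mathcal C\}\,[X_i]_R[Y_i]_R .
\]
This sum has mean $nP(\mathcal C)(\beta+O(1/n))$ and variance $O(n)$. The complementary event adds at most $4/n$ to the risk.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
All three laws are additive noise schemes, so Corollary~\ref{cor:rate} applies in its spectral form.

(i) Here $\gamma=1/2$ and $\lambda_l=1$ for $l\le n$.

(ii) Let $k=\lceil\kappa\log_2n\rceil$. The canonical correlations are $\lambda^j$, $0\le j\le k$, with multiplicities $\binom kj=2^{kH(j/k)+O(\log k)}$. Condition (A3) holds with $\gamma=\min\{2\theta,1/2\}$. The largest $\lfloor n\eps^2\rfloor$ correlations end at level $j=(t_1+o(1))k$. Therefore
\[
\sum_{l\le n\eps^2}\lambda_l^2=n^{o(1)}\max_{0\le t\le t_1}2^{k(H(t)+2t\log_2\lambda)} .
\]
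The function $H(t)+2t\log_2\lambda$ vanishes at zero, is strictly concave, and peaks at $\lambda^2/(1+\lambda^2)$. The maximum is thus attained at $t_*$, and $0<a<\kappa H(t_*)\le1$.

For the curator, choose $\theta'\in(\theta,1/2)$ with $\kappa(1-H(\theta'))>3$. Let $\mathcal C$ be the set of pairs at Hamming distance at most $\theta'k$. Then $P(\mathcal C)\to1$ and $(P_U\otimes P_V)(\mathcal C)\le2^{-k(1-H(\theta'))}\le n^{-3}$, so Proposition~\ref{prop:central} applies.

(iii) By the evaluation of quadratic Gauss sums, $|\E\chi((L,L^2))|\le q^{-1/2}$ for every nontrivial character $\chi$ of $\mathbb F_q^2$. Hence (A3) holds with $\gamma=1/2$, and $\sum_{l\le n}\lambda_l^2\le1+n/q\le2$. This gives $\cR\ge c/\log n$. The support $\mathcal C$ of $P$ has product measure $1/q\le n^{-3}$, so Proposition~\ref{prop:central} applies.
\end{proof}

\end{document}
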